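# False Likelihood Maxima in SVARMA Models with Independent and Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent non-Gaussian shocks identify structural vector autoregressive moving average (SVARMA) models. We show that they also create false local maxima of the correctly specified likelihood, which persist in infinite samples. Suppose that the shock densities are known, positive and log-concave, that their logarithms grow at most polynomially, that at most one is Gaussian, and that the first is not. Let $N=np$ exceed a threshold depending only on the first density. Then, for a non-empty open set of stable and invertible $n$-variate SVARMA$(p,p)$ systems, the limiting likelihood has at least $(N/5)^{\lfloor N/2\rfloor}$ non-global local maxima. Each has a negative definite Hessian and is the limit of local maximizers of the sample likelihood. Within this class of densities, the Åström–Söderström theorem on the absence of false maxima in scalar ARMA models therefore characterizes the Gaussian law. For Student shocks with more than five degrees of freedom, systems with false maxima exist whenever $np\ge9$.

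Keywords: Structural vector autoregressive moving-average models, non-Gaussianity, local maxima, characterization of the normal law

JEL classification: C13, C32, C51

## 1 Introduction

Building on Lanne et al. (2017) and Gouriéroux et al. (2017), Funovits (2019) proves that a stable and invertible SVARMA model with independent shocks, at most one of them Gaussian, is identified up to the order and scale of the shocks. His estimation theory is local: *some* sequence of solutions of the likelihood equations is consistent and asymptotically normal. A numerical routine returns a local maximizer, so one needs to know whether a wrong one can survive as the sample grows.

For the Gaussian likelihood of a scalar ARMA model, Åström and Söderström (1974) showed that it cannot: every stationary point of the limiting criterion reproduces the true dynamics. It is natural to expect the same for log-concave densities. They have neither several modes nor heavy tails, and they make the log-likelihood of a scalar autoregression concave in suitable coordinates.

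We prove that this expectation fails for *every* non-Gaussian log-concave density whose logarithm is finite and of polynomial growth, however close it is to the Gaussian. Once $np$ is large, some open set of SVARMA$(p,p)$ systems has a number of false maxima that is superexponential in $np$. This covers scalar models of high order as well as SVARMA$(1,1)$ models with many variables. The false maxima are stable, invertible and coprime, and they label the shocks correctly. They describe an almost serially uncorrelated economy, although the true long-run multiplier can be made arbitrarily large.

The mechanism is harmonic distortion. The gradient of the expected Gaussian loss is linear in the coefficients of the residual filter. For a non-Gaussian density, it also contains higher powers of these coefficients. Hence $M$ persistent cycles in the true system produce at least $\binom M2$ artificial cycles in the score, at sums of the true frequencies. The fitted model can spend all its roots on artificial cycles. Universality rests on a characterization theorem: the higher powers cannot all drop out unless the density is Gaussian.

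Earlier positive results concern quadratic criteria. Stoica and Söderström (1982) treat vector moving averages, Simpson and Diehl (2026) the estimation of a Kalman gain, and Zheng et al. (2021) the related LQG control problem. False optima are known for output-error criteria (Söderström, 1975), constant-modulus equalizers (Ding et al., 1991), and entropy contrasts with multimodal sources (Vrins et al., 2007). Wheeler and Ionides (2024) document multimodal Gaussian likelihoods in finite samples. We know of no earlier proof of persistent false maxima for a correctly specified, stable and invertible ARMA likelihood with log-concave inputs. The observation that a nearly cancelling pole and zero probe the residual correlations goes back at least to Hannan (1982).

Our results are existence results. The roots we construct nearly cancel and lie near the unit circle, the general threshold for $np$ is not explicit, and we give no lower bound on the basins of attraction.

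Section 2 sets up the model. Section 3 states the main theorem and constructs false maxima under high-level conditions. Section 4 verifies these conditions, and Section 5 treats Laplace and Student shocks. Routine analytic details are in the Appendix.

The symbol $z$ denotes a complex variable and the lag operator, $i=\sqrt{-1}$, $\iota_l$ is the $l$-th unit vector, and $\mathbb D$ is the closed unit disc. Power series are identified with their coefficient sequences. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\ell^2$ pairing and norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\|\cdot\|_\infty$ for the supremum on $\mathbb D$. Constants $c,C>0$ may change from line to line. Put $(R\star W)_j=\sum_{r\ge0}R_{j+r}W_r$. Then $\langle R,xW\rangle=\langle R\star W,x\rangle$ and, for non-decreasing positive weights $m_j$,
$$
\frac1{1-\beta z}\star W=\frac{W(\beta)}{1-\beta z},\qquad
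\sum_j m_j|(R\star W)_j|\le\|W\|_1\sum_j m_j|R_j|. \tag{1}
$$

## 2 Model

Consider the $n$-dimensional system
$$
a(z)y_t=b(z)B\Sigma\varepsilon_t,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),
$$
where $a$ and $b$ have degree at most $p$ and $a(0)=b(0)=I_n$. The parameter space $\Theta$ consists of all $\theta=(a,b,B,\sigma)$ such that

- $\det a$ and $\det b$ have no zeros in $\mathbb D$;
- $a$ and $b$ are left-coprime and $(a_p,b_p)$ has rank $n$;
- $B$ is non-singular with unit diagonal, and all $\sigma_l>0$.

These are the restrictions of Funovits (2019) with equal lag orders. We treat the standardized densities as known. Put $N=np$ and
$$
k_\theta=a^{-1}b,\qquad \Pi_\theta=\Sigma^{-1}B^{-1}b^{-1}a .
$$

**Assumption 1.**

1. The $\varepsilon_{l,t}$ are independent across $l$ and $t$, with mean zero, variance one and density $f_l$. At most one $f_l$ is Gaussian.
2. Each $\rho_l=-\log f_l$ is finite and convex on $\mathbb R$ and grows at most polynomially.

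It follows that the shocks have exponential tails and that $\psi_l=\rho_l'$, defined almost everywhere, grows at most polynomially. Integration by parts gives $\mathbb E\,\varepsilon_{l,t}\psi_l(\varepsilon_{l,t})=1$. By Cauchy–Schwarz, $\mathbb E\,\psi_l(\varepsilon_{l,t})^2\ge1$, with equality only for the Gaussian density.

With pre-sample values set to zero, the conditional log-likelihood is
$$
L_T(\theta)=\log|\det\Pi_\theta(0)|-\frac1T\sum_{t=1}^T\sum_{l=1}^n\rho_l\big(\iota_l'\Pi_\theta(z)y_t\big).
$$
Let $\theta_0$ be the true parameter, so that $y_t=\mathbf W(z)\varepsilon_t$ with $\mathbf W=\Pi_{\theta_0}^{-1}$. For a row $w$ of $n$ square-summable power series, put $F_l(w)=\mathbb E\,\rho_l(w(z)\varepsilon_0)$. The limit of $L_T$ is $L(\theta)=-\Phi(\Pi_\theta)$, where
$$
\Phi(\Pi)=\sum_{l=1}^nF_l(\iota_l'\Pi\mathbf W)-\log|\det\Pi(0)|. \tag{2}
$$

The difference $L(\theta_0)-L(\theta)$ is the expected Kullback–Leibler divergence between two conditional densities of $y_t$ given its past. If it vanishes, the conditional means agree, and hence $k_\theta=k_{\theta_0}$. We call a local maximizer of $L$ with $k_\theta\ne k_{\theta_0}$ a *false maximum*. A false maximum is never global.

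## 3 False Maxima of the Limiting Likelihood

**Theorem 1.** *Let $f_1$ be a non-Gaussian density as in Assumption 1, and let $\Lambda>1$. There is an $N_0$, depending only on $f_1$ and $\Lambda$, with the following property. Suppose that $N=np\ge N_0$ and Assumption 1 holds. Then, for all $\theta_0$ in a non-empty open subset of $\Theta$, the function $L$ has at least $(N/5)^{\lfloor N/2\rfloor}$ false maxima $\theta^*\in\Theta$ such that:*

1. *Their Hessians are negative definite, and their transfer functions $k_{\theta^*}$ are pairwise different.*
2. *$\|k_{\theta^*}-I_n\|_\infty<1/\Lambda$, whereas the $(1,1)$ entry of $k_{\theta_0}(1)$ exceeds $\Lambda$. The true and the false matrices $B$ all lie within $1/\Lambda$ of $I_n$.*
3. *Almost surely, each $\theta^*$ is the limit of a sequence of local maximizers of $L_T$.*

Åström and Söderström (1974) prove that, in a stable and invertible scalar ARMA model of sufficient orders, every stationary point of the limiting prediction error variance has the true transfer function. Together with Theorem 1, this gives a characterization.

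**Corollary 1.** *Let $n=1$ and let Assumption 1 hold. The limiting likelihood is free of false maxima for all $p$ and all $\theta_0\in\Theta$ if and only if $f_1$ is Gaussian.*

This section constructs false maxima from high-level conditions. The proof of Theorem 1 is completed in Section 4.2.

### 3.1 High-Level Conditions

For a fixed component $l$, let $\kappa_r$ be the cumulants of $f_l$, and define
$$
\tau_r(X)=\frac{d^r}{dy^r}\mathbb E\,\rho_l(X+y)\Big|_{y=0},\qquad \tau_r(w)=\tau_r(w(z)\varepsilon_0).
$$
The following lemma is proved in Appendix A.1.

**Lemma 1.** *Under Assumption 1, let the row $w^\circ$ have exactly $m\ge1$ non-zero coefficients, all in component $l$. The following hold on an $\ell^2$-ball around $w^\circ$.*

1. *$F_l$ is twice continuously differentiable, and $\tau_r$ is bounded and continuous for $r\le m+1$.*
2. *If $u$ and $w$ have disjoint supports, then $F_l'(w)u=0$ and $F_l''(w)[u,\cdot]=\tau_2(w)\langle u,\cdot\rangle$. The operator $F_l''(w)-\tau_2(w)I$ is compact.*
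3. *If $K\le m-1$ and $w$ is supported in component $l$, then, uniformly in $w$ and in the lag $j$,*
$$
\frac{\partial F_l}{\partial w_j}(w)=\sum_{r=1}^K\frac{\kappa_{r+1}\tau_{r+1}(w)}{r!}\,w_j^r+O(|w_j|^{K+1}). \tag{3}
$$

From now on, $F$, $\kappa_r$ and $\tau_r$ refer to $l=1$, and a scalar series $W$ is identified with the row $W\iota_1'$. Let $P(W)$ be the sequence of partial derivatives of $F$ at $W$, and put
$$
g_W=P(W)\star W-1 .
$$
The derivative of $\eta\mapsto F((1+\eta)W)-\log(1+\eta_0)$ at zero is $\langle g_W,\eta\rangle$. Thus $g_W(0)$ is the gradient with respect to scale, and $g_W(\beta)$ is the gradient in the direction $1/(1-\beta z)$.

We call a real polynomial $V$, with $V_0>0$ and no zeros in $\mathbb D$, a *seed of order $h\ge2$* if the following conditions hold.

- **(S1)** The conclusions of Lemma 1 hold for $F$ near $V$, with $r\le h+1$ and $K\le h$. For $l\ge2$, parts 1 and 2 hold for $F_l$ near $\iota_l'$, with $r\le2$.
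- **(S2)** $g_V(0)=0$ and $g_V(-1)\le0$.
- **(S3)** $F''(V)[V,V]>-1$ and $\tau_2(V)V_0^2>1\ge P_0(V)V_0$.
- **(S4)** $\kappa_{h+1}\tau_{h+1}(V)\ne0$.

For $M\ge2$, put $\varphi_1=0$ and $\varphi_r=2^r$ for $2\le r\le M$. Let $\mathcal F_+$ be the set of positive sums of $h$ of these numbers, repetitions allowed, and let $\mathcal F=\mathcal F_+\cup\{0\}\cup(-\mathcal F_+)$. The sums $\varphi_r+\varphi_{r'}$ with $r<r'$ are distinct, so $|\mathcal F_+|\ge\binom M2$.

**Theorem 2.** *Let Assumption 1 hold, let $V$ be a seed of order $h$ and degree $D$, let $N\ge D+h+2M$, and let $\epsilon_0>0$. For all $\theta_0$ in a non-empty open subset of $\Theta$, there are at least*
$$
\binom{|\mathcal F_+|}{\lfloor N/2\rfloor}
$$
*false maxima with negative definite Hessians and pairwise different transfer functions. They satisfy $\|k_{\theta^*}-I_n\|_\infty<\epsilon_0$. The $(1,1)$ entry of $k_{\theta_0}(1)$ is within $\epsilon_0$ of $V(1)/V_0$, and the true and false matrices $B$ are within $\epsilon_0$ of $I_n$.*

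The proof occupies Sections 3.2 to 3.5. Apart from (S1)–(S4), it uses only part 1 of Assumption 1 and the integration by parts identities for $f_l$. In particular, it does not use convexity.

Fix an open $\ell^2$-neighborhood $\mathcal V$ of $V$ on which (S1) applies and whose elements $U$ satisfy $U_0>0$ and
$$
F''(U)[U,U]>-1,\quad \tau_2(U)U_0^2>1,\quad \tau_2(U)U_0>P_0(U),\quad \tau_{h+1}(U)\ne0. \tag{4}
$$

### 3.2 Flattening the Gradient at One Frequency

The artificial cycles will be weak and located near $z=-1$. We therefore first make the gradient vanish there to order $h$, in a way that survives perturbation. For $d>0$, write $\mathcal J_dg=(d^rg^{(r)}(-1))_{r=0}^{h-1}$.

**Lemma 2.** *There are $d>0$, a closed ball $\mathbb B\subset\mathbb R^{1+h}$, and a continuous family $U_x\in\mathcal V$, $x\in\mathbb B$, with the following properties.*

1. *Each $U_x$ is a polynomial of degree at most $D+h$ divided by $(1+d+z)^h$. It has no zeros in $\mathbb D$, and $|U_x(1)/U_x(0)-V(1)/V_0|<\epsilon_0$.*
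2. *Every continuous map $\mathbb B\to\mathbb R^{1+h}$ that is uniformly close enough to $x\mapsto(g_{U_x}(0),\mathcal J_dg_{U_x})$ has a zero.*

*Proof.* Put $c_*=-g_V(-1)/\tau_2(V)\ge0$. For $0<d\le1$ and $\xi\in\mathbb R^h$, let
$$
\zeta=\frac{1+z}{1+d+z},\qquad Y_\xi=c_*(1-\zeta^h)+(1-\zeta)\sum_{r=0}^{h-1}\xi_r\zeta^r .
$$
We have $|\zeta|\le1$ on $\mathbb D$ and $\|1-\zeta\|^2=O(d)$. For $\xi$ in a small ball independent of $d$, the function $|V|^2+2\operatorname{Re}Y_\xi$ is therefore bounded above and away from zero on the unit circle. By the Fejér–Riesz theorem, it equals $|V_\xi|^2$ for a function $V_\xi$ of the rational form in part 1, with real coefficients, no zeros in $\mathbb D$, and $V_\xi(0)>0$. Set $U_x=sV_\xi$ for $x=(s,\xi)$ near $(1,0)$.

We claim that
$$
\sum_j(1+d/2)^{2j}(V_\xi-V)_j^2=O(d). \tag{5}
$$
On the circle, the real part of $\log(V_\xi/V)$ is bounded and is $O(|1-\zeta|)$. Hence this logarithm has norm $O(\sqrt d)$, and so does $V_\xi-V$. The same argument gives continuity in $\xi$. Next, the function
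$$
z^D\left(\frac{1+(1+d)z}{1+d+z}\right)^h
$$
has modulus one on $|z|=1$ and is bounded on $|z|=1+d/2$, uniformly in $d$. The quotient of $V_\xi-V$ by this function is analytic on $|z|\ge1$, including infinity, so its quadratic means decrease with the radius. This proves (5). By Cauchy–Schwarz, $\|U_x\|_1=O(1)$.

Write $U=U_x$ and $P(U)=\tau_2(U)U+R$. By (3), $|R_j|\le CU_j^2$. Since $U\star U$ collects the non-negative powers of $z$ in $|U|^2$,
$$
g_U=s^2\tau_2(U)\big(V\star V+Y_\xi+Y_\xi(0)\big)+R\star U-1 .
$$
By (1) and (5), the coefficients $R_j$ with $j>D$ contribute at most
$$
C\sum_{j>D}(1+dj)^hU_j^2=O(d)
$$
to $g_U(0)$ and to $\mathcal J_dg_U$. The coefficients with $j\le D$ contribute a polynomial of degree at most $D$, which converges to its counterpart for $sV$. Also $Y_\xi(0)\to0$.

Thus, as $d\to0$, the map in part 2 converges uniformly to
$$
H(s,\xi)=\Big(g_{sV}(0),\ \mathcal J_d\big[g_{sV}(-1)+s^2\tau_2(sV)Y_\xi\big]\Big).
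$$
This limit does not depend on $d$, because $Y_\xi$ is a function of $(1+z)/d$. By (S2) and the choice of $c_*$, we have $H(1,0)=0$.

The first coordinate of $H$ has derivative $1+F''(V)[V,V]>0$ at $s=1$. The other coordinates are affine in $\xi$, with a non-singular triangular matrix. So $H$ is injective on a small ball $\mathbb B$ centered at $(1,0)$. By invariance of domain, $H(\mathbb B)$ contains a closed ball around zero, of radius $\varrho$ say. If $\tilde H$ is continuous and $\sup|\tilde H-H|\le\varrho$, Brouwer's theorem applied to $u\mapsto u-\tilde H(H^{-1}u)$ yields a zero of $\tilde H$.

Finally, $U_x\to sV$ in $\ell^2$, and $U_x(1)\to sV(1)$ because $Y_\xi(1)\to0$. All assertions follow by taking first $\mathbb B$ and then $d$ small. ∎

### 3.3 Generating Artificial Cycles

We keep $d$ fixed and add $M$ persistent cycles near frequency $\pi/h$. Their $h$-fold products have frequencies near $\pi$. Let $\delta\to0$ and put $\omega=\delta\log(1/\delta)$.

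**Lemma 3.** *Along a sequence $\delta\to0$, there are functions $W=W_\delta\in\mathcal V$ with the following properties.*

1. *$W$ is a ratio of polynomials of degree at most $D+h+2M$. It has no zeros or poles in $\mathbb D$, and it has a pole tending to $e^{-i\pi/h}$.*
2. *$\|W\|_1$ is bounded, and $W$ converges to a member $U$ of the family in Lemma 2, in $\ell^2$ and uniformly near $z=\pm1$.*
3. *$g_W(0)=0$, and there are non-zero real numbers $\Gamma_\varphi=\Gamma_{-\varphi}$, $\varphi\in\mathcal F$, such that*
$$
g_W\big(-e^{-\delta\lambda+i\omega\varphi}\big)=\delta^{h-1}\left(\frac{\Gamma_\varphi}{1+\lambda}+o(1)\right) \tag{6}
$$
*locally uniformly in $\operatorname{Re}\lambda>0$.*

*Proof.* Put $\alpha_r=\exp(-\delta/h+i\pi/h+i\omega\varphi_r)$ and
$$
W=U_x+w,\qquad w_j=c_0\delta\sum_{r=1}^M(\alpha_r^j+\bar\alpha_r^j).
$$
Then $|w_j|\le C\delta e^{-\delta j/h}$ and $\|w\|\to0$. For small $\delta$ we have $\|w\|_1\le4Mhc_0$, and we fix $c_0>0$ so that this bound is less than $\min_x\min_{\mathbb D}|U_x|$. Moreover, $w\to0$ uniformly near $\pm1$. Parts 1 and 2 thus hold whenever $x$ converges.

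By (3), with $c_r=\kappa_{r+1}\tau_{r+1}(W)/r!$,
$$
P_j(W)=\sum_{r=1}^hc_rw_j^r+R_j,\qquad |R_j|\le C|(U_x)_j|+C|w_j|^{h+1}.
$$
Hence $\sum_j(1+j)^h|R_j|\le C$. By (1), $R\star W$ has $h$ bounded derivatives on $\mathbb D$, uniformly in $x$ and $\delta$.

Expand $w_j^r$ into terms $(c_0\delta)^r\beta^j$, where $\beta$ is a product of $r$ of the numbers $\alpha_1,\bar\alpha_1,\dots,\alpha_M,\bar\alpha_M$. By (1), each term contributes
$$
\frac{c_r(c_0\delta)^rW(\beta)}{1-\beta z} \tag{7}
$$
to $g_W$. Since $r\le h$, we have $\beta\to-1$ exactly when $r=h$ and either all or none of the factors are conjugated. Let $G$ be the sum of these terms, and let $E=g_W-G$.

On the part of $\mathbb D$ in a fixed neighborhood of $-1$, the function $E$ has $h$ uniformly bounded derivatives. If $\delta\to0$ and $x\to x'$, then $E\to g_{U_{x'}}$ at every interior point of $\mathbb D$, because $W\to U_{x'}$ in $\ell^2$ and $G\to0$. By Arzelà–Ascoli, the derivatives of order less than $h$ converge at $-1$ as well. Therefore the continuous map $x\mapsto(g_W(0),\mathcal J_dE)$ converges uniformly to the map in Lemma 2.

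Choose $x=x_\delta$ to be a zero of this map, and pass to a sequence along which $x_\delta$ converges. Then $g_W(0)=0$ and $E(z)=O(|1+z|^h)$. At the points in (6), this gives $E=O(\omega^h)=o(\delta^{h-1})$.

The terms of $G$ have $\beta=-e^{-\delta+i\omega\varphi'}$ with $\varphi'\in\mathcal F$. If $\varphi'=-\varphi$, then $1-\beta z\sim\delta(1+\lambda)$. Otherwise $|1-\beta z|\ge c\omega\gg\delta$. Now (7) gives (6), with $\Gamma_\varphi$ a positive integer multiple of
$$
c_0^h\,\kappa_{h+1}\tau_{h+1}(U)\,U(-1)/h!\ \ne0 .
$$
The integer is the same for $\varphi$ and $-\varphi$. ∎

### 3.4 Fitting the Artificial Cycles

Take $\mathbf W=\operatorname{diag}(W,1,\dots,1)$ in (2). Choose a set $S=-S\subset\mathcal F$ with $N$ elements. There are $\binom{|\mathcal F_+|}{\lfloor N/2\rfloor}$ choices. With $\epsilon=\delta^{h-1/2}$, consider
$$
\Pi=I_n+\epsilon\eta,\qquad
\eta=A+\sqrt\delta\sum_{\varphi\in S}\frac{u_\varphi v_\varphi'}{1-\beta_\varphi z},\qquad
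\beta_\varphi=-e^{-\delta\lambda_\varphi+i\omega\varphi}. \tag{8}
$$
Here $A$ is a real matrix, $u_\varphi,v_\varphi\in\mathbb C^n$, the first entry of $u_\varphi$ is one, and $\operatorname{Re}\lambda_\varphi>0$. The parameters at $-\varphi$ are the conjugates of those at $\varphi$. Let $\vartheta$ collect the free real parameters, and put
$$
\Psi_\delta(\vartheta)=\epsilon^{-2}\big(\Phi(\Pi)-\Phi(I_n)\big).
$$

Write $U^{(1)}=U$ and $\mathcal I_1=\tau_2(U)$. For $l\ge2$, write $U^{(l)}=1$ and $\mathcal I_l=\mathbb E\,\psi_l(\varepsilon_{l,t})^2$, which is the value of $\tau_2$ for component $l$ at $\iota_l'$. We claim that $\Psi_\delta$ converges locally in $C^2$ to
$$
\Psi=\tfrac12Q(A)+\sum_{\varphi\in S}\left[\Gamma_\varphi\operatorname{Re}\frac{v_{\varphi,1}}{1+\lambda_\varphi}
+\frac12\sum_{l,m}\mathcal I_l\,U^{(m)}(-1)^2\int_0^\infty\big|u_{\varphi,l}v_{\varphi,m}e^{-\lambda_\varphi x}\big|^2dx\right], \tag{9}
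$$
where
$$
Q(A)=\sum_lq_lA_{ll}^2+\sum_{l\ne m}\big(\mathcal I_l\|U^{(m)}\|^2A_{lm}^2+A_{lm}A_{ml}\big).
$$
In this formula, $q_1=1+F''(U)[U,U]$, and $q_l$ for $l\ge2$ is the Fisher information for scale of $f_l$. All $q_l$ are positive.

To prove the claim, note that $\eta\mathbf W$ and its $\vartheta$-derivatives are locally bounded in $\ell^2$. By continuity of the $F_l''$, we may replace $\Phi$ by its second-order Taylor polynomial and evaluate the Hessians at the limit of $\mathbf W$. The resulting error in $\Psi_\delta$ is $o(1)$ in $C^2$.

Consider first the linear term. By part 2 of Lemma 1 and $\mathbb E\,\varepsilon_{l,t}\psi_l(\varepsilon_{l,t})=1$, the derivative of $\Phi$ at a matrix $\operatorname{diag}(\pi_*,1,\dots,1)$ involves only the $(1,1)$ entry of the perturbation. The linear term is therefore $\epsilon^{-1}\langle g_W,\eta_{11}\rangle$. Part 3 of Lemma 3 gives the limit shown in (9).

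For the quadratic term, let $\tilde\eta=\eta-A$. Then $A\mathbf W$ converges in norm, while $\tilde\eta\mathbf W\to0$ weakly and $\tilde\eta(0)\to0$. So the cross terms vanish. The part involving $A$ tends to $\frac12Q(A)$, to which the determinant contributes $\frac12\operatorname{tr}A^2$. By the compactness in Lemma 1, the remaining part is
$$
\tfrac12\sum_{l,m}\mathcal I_l\|\tilde\eta_{lm}\mathbf W_{mm}\|^2+o(1).
$$
On the circle, the mass of $|\tilde\eta_{lm}|^2$ concentrates at $-1$, so $\mathbf W_{mm}$ may be replaced by $U^{(m)}(-1)$. Terms with different $\varphi$ have Hermitian inner product $O(\delta/\omega)$, and the others are Riemann sums for the integrals in (9).

Both Taylor terms extend holomorphically and boundedly to a complex neighborhood of any given $\vartheta$. By Vitali's theorem, their derivatives converge too. The claim follows.

The form $Q$ is positive definite. Indeed, $\mathcal I_1\|U\|^2>1$ by (4), and $\mathcal I_l\ge1$ for $l\ge2$ with at most one equality. Hence
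$$
\mathcal I_l\|U^{(l)}\|^2\cdot\mathcal I_m\|U^{(m)}\|^2>1\qquad(l\ne m).
$$
This is the familiar stability condition of independent component analysis (Amari et al., 1997).

Now complete the square in (9). Up to a constant, each bracket is a weighted squared $L^2$ distance between $u_\varphi v_\varphi'e^{-\lambda_\varphi x}$ and $v_\varphi^\circ\iota_1\iota_1'e^{-x}$, where
$$
v_\varphi^\circ=-\frac{\Gamma_\varphi}{\mathcal I_1U(-1)^2}\ne0 .
$$
So $\Psi$ is minimal at $A=0$, $u_\varphi=\iota_1$, $v_\varphi=v_\varphi^\circ\iota_1$, $\lambda_\varphi=1$. The differential of $(u,v,\lambda)\mapsto uv'e^{-\lambda x}$ is injective there, since $u_1$ is fixed and $e^{-x}$ and $xe^{-x}$ are linearly independent. Thus the Hessian of $\Psi$ is positive definite.

Restrict (8) to matrices $\operatorname{diag}(\pi_*,1,\dots,1)$. By $C^2$ convergence, the restricted function has a critical point tending to this minimum. By the remark on the linear term, it is a critical point in the whole family (8). Its full Hessian is positive definite for small $\delta$.

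We have thus found a non-degenerate local minimum $\Pi_S=\operatorname{diag}(\pi_*,1,\dots,1)$ for every $S$. It satisfies $\|\Pi_S-I_n\|_\infty=O(\delta^{h-1})$, and different $S$ give different poles. Moreover, $\pi_*\to1$ uniformly on the complex plane outside any neighborhood of $-1$. So $\pi_*$ does not cancel the pole of $W$ near $e^{-i\pi/h}$, and the fitted transfer function differs from the true one. We now fix a sufficiently small $\delta$.

### 3.5 Returning to the SVARMA Parameter Space

For $n\ge2$, the matrices just constructed put all $N$ poles into one equation, so they are not yet SVARMA$(p,p)$ systems. The next lemma shows what is needed.

**Lemma 4.** *Let $\Pi=A_0+\sum_{\nu=1}^Nu_\nu v_\nu'/(1-\beta_\nu z)$ have real coefficients, with distinct $\beta_\nu$, $0<|\beta_\nu|<1$, and $v_\nu\ne0$. Suppose that $\det\Pi\ne0$ on $\mathbb D$, that $\Pi(0)^{-1}$ has positive diagonal, and that the $N\times N$ matrix $\mathcal O$ with columns*
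$$
(u_\nu',\beta_\nu u_\nu',\dots,\beta_\nu^{p-1}u_\nu')'
$$
*is non-singular. Then $\Pi=\Pi_\theta$ for some $\theta\in\Theta$. After normalizing each $u_\nu$, the quantities $(A_0,u_\nu,v_\nu,\beta_\nu)$ are smooth local coordinates near $\theta$.*

*Proof.* Since $\mathcal O$ is non-singular, there is a unique matrix polynomial $\tilde b$ of degree at most $p$ with $\tilde b(0)=I_n$ and $\tilde b(1/\beta_\nu)u_\nu=0$ for all $\nu$. It is real by uniqueness, and $\tilde a=\tilde b\Pi$ is a polynomial of degree at most $p$.

The $N$ points $1/\beta_\nu$ exhaust the zeros of $\det\tilde b$. Hence these zeros are simple and lie outside $\mathbb D$, and $\tilde b_p$ is non-singular. It follows that $\det\tilde a\ne0$ on $\mathbb D$. If the left null vector of $\tilde b(1/\beta_\nu)$ annihilated $\tilde a(1/\beta_\nu)$, then $\Pi=\tilde b^{-1}\tilde a$ would have no pole there. So the pair is coprime. Set
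$$
B\Sigma=\Pi(0)^{-1},\qquad a=\Pi(0)^{-1}\tilde a,\qquad b=\Pi(0)^{-1}\tilde b\,\Pi(0).
$$
These formulas are smooth. Conversely, for nearby $\theta$ the zeros of $\det b$ remain simple, so the poles and the rank-one residues of $\Pi_\theta$ depend smoothly on $\theta$. ∎

For $n=1$, $\mathcal O$ is a non-singular Vandermonde matrix. For $n\ge2$, we let the first shock leak into the other variables. Write $W=W^{\rm num}/W^{\rm den}$ in lowest terms, and let $\mathcal K$ be the space of real polynomials of degree at most $N$ divided by $W^{\rm den}$. For $w_2,\dots,w_n\in\mathcal K$, put
$$
\mathbf W_\gamma=\mathbf W+\gamma\sum_{l\ge2}w_l\,\iota_l\iota_1' .
$$
By the implicit function theorem, $\Pi_S$ continues to a $C^1$ curve of non-degenerate minima in the family (8). Let $X_l$ and $Y_l$ be the derivatives of its $(l,1)$ and $(1,l)$ entries at $\gamma=0$. They belong to the space $\mathcal X$ of functions with real coefficients spanned by $1$ and the $1/(1-\beta_\varphi z)$. Both $\mathcal K$ and $\mathcal X$ have dimension $N+1$.

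Put $W^*=\pi_*W\in\mathcal V$. We differentiate the first-order conditions in the directions $x\iota_l\iota_1'$, $x\in\mathcal X$, and $\iota_1\iota_l'$. The curvature of the parametrization (8) contributes nothing, because these directions leave the $(1,1)$ entry unchanged. Using part 2 of Lemma 1, we obtain
$$
\begin{aligned}
\mathcal I_l\langle X_lW+w_l,\,xW\rangle+x(0)Y_l(0)/\pi_*(0)&=0\qquad(x\in\mathcal X),\\
\tau_2(W^*)Y_l(0)+X_l(0)/\pi_*(0)+\langle P(W^*),w_l\rangle&=0 .
\end{aligned}\tag{10}
$$
The Hessian is positive definite, so (10) determines $X_l$ as a linear function of $w_l$.

This function is injective. Suppose that $X_l=0$. The space $\mathcal K$ is invariant under $w\mapsto(w-w(0))/z$, so it contains $R=w_l\star W$. Using the functions $x=z/(1-\beta_\varphi z)$ in (10) shows that $R-R(0)$ vanishes at the $N$ points $\beta_\varphi$. It also vanishes at zero, so $R$ is constant. Then $w_l=R\star(1/W)$ is constant too. With $x=1$, the two equations give
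$$
w_l\big(\mathcal I_l\,\tau_2(W^*)W_0^*-P_0(W^*)\big)=0 .
$$
By (4) and $\mathcal I_l\ge1$, we get $w_l=0$.

Hence $w_l\mapsto X_l$ is onto $\mathcal X$. The derivatives $\dot u_{\varphi,l}$, $l\ge2$, can therefore be prescribed freely, subject to conjugate symmetry. Along the curve,
$$
\det\mathcal O=\gamma^{p(n-1)}\big(\Delta_S(w_2,\dots,w_n)+o(1)\big),
$$
where $\Delta_S$ is a polynomial. The choice $\dot u_{\varphi,l}=\beta_\varphi^{p(l-1)}$ makes it a Vandermonde determinant up to sign, so $\Delta_S\not\equiv0$. Choose $(w_2,\dots,w_n)$ outside the finitely many zero sets, and fix a small $\gamma\ne0$. Then Lemma 4 applies to all the minima at once.

It remains to place the true system in $\Theta$; for $n=1$, read $\mathbf W_\gamma=W$. The matrix $\mathbf W_\gamma^{-1}$ differs from $I_n$ only in its first column, whose entries are polynomials of degree at most $N$ divided by $W^{\rm num}$. An arbitrarily small change gives this denominator $N$ distinct zeros outside $\mathbb D$. A further small change of the residue vectors makes $\mathcal O$ non-singular, again because its determinant is a non-zero polynomial. By Lemma 4, $\mathbf W_\gamma$ is a uniform limit of matrices $\Pi_{\theta_0}^{-1}$ with $\theta_0\in\Theta$.

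The function $\Phi$ and its first two $\vartheta$-derivatives are continuous in $\mathbf W$ for the uniform norm. Non-degenerate minima therefore persist and move continuously. All other properties claimed in Theorem 2 are open conditions, which hold once $\delta$ and $\gamma$ are small. So they hold on a non-empty open set of $\theta_0$. This proves Theorem 2. ∎

## 4 Verification of the High-Level Conditions

In this section, $f=f_1$, $\rho=\rho_1$ and $\psi=\psi_1$. The variables $\varepsilon,\varepsilon_0,\varepsilon_1,\dots$ have density $f$, the variable $Z$ is standard normal, and all are independent. Put $J(X)=\mathbb E\,X\psi(X)$.

### 4.1 A Characterization of the Gaussian Density

The difficult condition is (S4). It must hold together with $J=1$, the first-order condition for scale. Any particular cumulant and any particular $\tau_r$ may vanish, so we have to use all orders at once.

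**Theorem 3.** *Let $f$ be a non-Gaussian density as in Assumption 1. There are $h\ge2$, $m\ge0$ and positive numbers $x_0,\dots,x_m,v$ such that $X=\sum_jx_j\varepsilon_j+\sqrt vZ$ satisfies*
$$
J(X)=1,\qquad x_0^2\tau_2(X)>1,\qquad \kappa_{h+1}\tau_{h+1}(X)\ne0 .
$$

*Proof.* For $|u|\le1$ and $s>0$, put
$$
\mathcal A(u,s)=\mathbb E\,\rho\big(s(u\varepsilon+\sqrt{1-u^2}\,Z)\big)-\log s .
$$
This function is strictly convex in $s$ and diverges as $s\to0$ or $s\to\infty$. Its minimizer $s(u)$ is continuous, is smooth for $|u|<1$, and has $s(1)=1$. The variable $X_u=s(u)(u\varepsilon+\sqrt{1-u^2}\,Z)$ satisfies $J(X_u)=1$.

Integration by parts in $\varepsilon$ gives, as $u\to1$,
$$
u\,s(u)\,\tau_2(X_u)=\mathbb E\,\psi(X_u)\psi(\varepsilon)\longrightarrow\mathbb E\,\psi(\varepsilon)^2>1 .
$$
So $X_u$ has the first two required properties for $u$ in some interval $(u_0,1)$.

Let $\mathcal N=\{r\ge3:\kappa_r\ne0\}$. By Marcinkiewicz (1939), the exponential of a polynomial of degree greater than two is not a characteristic function. Hence $\mathcal N$ is infinite. Suppose that the theorem fails. Then
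$$
\tau_r(X)=0\quad\text{for all }r\in\mathcal N \tag{11}
$$
whenever $X$ has the stated form and the first two properties. We show that $\varepsilon$ is sub-Gaussian, meaning $\mathbb Ee^{c\varepsilon^2}<\infty$ for some $c>0$, and then derive a contradiction.

Let $\chi_j=\mathbb E\,He_j(\varepsilon)$, where $He_j$ is the monic Hermite polynomial. Thus
$$
\chi(t)=\mathbb Ee^{t\varepsilon-t^2/2}=\sum_j\chi_jt^j/j!,\qquad \chi_1=\chi_2=0 .
$$
The set $\mathcal H=\{j\ge1:\chi_j\ne0\}$ is non-empty. Let $\mu$ be its greatest common divisor.

*Step 1: If $\mu\ge3$, then $\varepsilon$ is sub-Gaussian.* Of any two consecutive positive even integers, one has $\chi_j=0$. The zeros of $He_j$ lie in $[-2\sqrt j,2\sqrt j]$. For even $j$, this gives $He_j(x)\ge(|x|/2)^j$ if $|x|\ge4\sqrt j$, and $|He_j(x)|\le(6\sqrt j)^j$ otherwise. Hence $\chi_j=0$ implies
$$
\mathbb E|\varepsilon|^j\le(4\sqrt j)^j+(12\sqrt j)^j .
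$$
By monotonicity of $L^j$ norms, $(\mathbb E|\varepsilon|^j)^{1/j}\le C\sqrt j$ for all $j$, as required.

*Step 2: If $\mu\le2$, then $\varepsilon$ is sub-Gaussian.* Write $J(x,v)=J(x\varepsilon+\sqrt vZ)$. For $v>0$ this function is smooth, and it is real-analytic in $v$. Convexity gives $x\,\partial_xJ+2v\,\partial_vJ>0$ wherever $J=1$.

Suppose that $\partial_vJ$ vanished along the curve $X_u$, $u_0<u<1$. Then $x$ would be constant on this curve while $v$ varies, and analyticity would give $J(x,\cdot)\equiv1$. This is impossible, because $J(X)\ge\mathbb E\rho(X)-\rho(0)\to\infty$ as $v\to\infty$. So we can fix a point $X^\circ=x_0\varepsilon_0+\sqrt{v_0}Z$ of the curve with $\partial_vJ\ne0$. The function $R(y)=\mathbb E\,\rho(X^\circ+y)$ is entire, and on $\mathbb R$ it is convex and of polynomial growth.

For small $x\in\mathbb R^m$, consider
$$
X(x)=x_0\varepsilon_0+\sum_{j=1}^mx_j\varepsilon_j+\sqrt{v_0-|x|^2+\Delta}\;Z .
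$$
Let $\phi$ be any function of polynomial growth, and write $\partial=d/dy$. By the heat equation, the Taylor series of $\mathbb E\,\phi(X(x))$ in $(x,\Delta)$ is obtained by applying
$$
\chi(x_1\partial)\cdots\chi(x_m\partial)\,e^{\Delta\partial^2/2} \tag{12}
$$
to $\mathbb E\,\phi(X^\circ+y)$ at $y=0$. The implicit function theorem gives a smooth $\Delta=\Delta(x)$ with $J(X(x))=1$. Since $\chi_1=\chi_2=0$, formula (12) shows that $\Delta(x)=O(|x|^3)$.

By (11), $\tau_r(X(x))$ vanishes for $r\in\mathcal N$ and all small positive $x$. Its Taylor series at zero therefore vanishes. Take $j_1,\dots,j_m\in\mathcal H$ with sum $j$. After substituting $\Delta(x)$, the coefficient of $x_1^{j_1}\cdots x_m^{j_m}$ in (12) is a polynomial $Q_j(\partial)$.

This polynomial has degree exactly $j$. The factors $\chi$ contribute the leading coefficient $\prod_\nu\chi_{j_\nu}/j_\nu!\ne0$. Each factor $\Delta(x)\partial^2$ uses at least three powers of $x$ for two powers of $\partial$, so it affects only lower degrees. Every sufficiently large multiple of $\mu$ is a sum of elements of $\mathcal H$. For all such multiples $j$, we thus have
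$$
Q_j(\partial)R^{(r)}(0)=0\qquad(r\in\mathcal N), \tag{13}
$$
with $Q_j$ independent of $r$.

If $\mu=2$, then $f$ is symmetric, $R$ is even, and $\mathcal N$ contains only even numbers. So for both $\mu=1$ and $\mu=2$, the relations (13) determine all Taylor coefficients of $R^{(r)}$ from a fixed finite number of them. The infinitely many functions $R^{(r)}$, $r\in\mathcal N$, are therefore linearly dependent.

It follows that $R$ solves a linear differential equation with constant coefficients, so it is an exponential polynomial. Polynomial growth forces its exponents to be purely imaginary. Since $R$ diverges at $\pm\infty$, we have $R''\not\equiv0$. Thus, as $y\to\infty$,
$$
0\le R''(y)=y^b\big(T(y)+o(1)\big)
$$
for an integer $b\ge0$ and a non-zero finite trigonometric sum $T$. By almost periodicity, $T$ is non-negative and has positive mean. Integrating twice gives $R(y)\ge cy^2$ for large $y$, and the same argument applies at $-\infty$.

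Finally, split the expectation defining $R(y)$ according to whether $|X^\circ|\le|y|$. Convexity and polynomial growth give $R(y)\le\max\{\rho(2y),0\}+C$. Hence $\rho$ grows at least quadratically, and $\varepsilon$ is sub-Gaussian.

*Step 3: The contradiction.* For complex $(x,v)$ near a real point with $v>0$,
$$
\big|e^{-(y-x\varepsilon)^2/(2v)}\big|\le\exp\big(-c(y-\varepsilon\operatorname{Re}x)^2+C(\operatorname{Im}x)^2\varepsilon^2\big).
$$
Since $\varepsilon$ is sub-Gaussian, $\mathbb E\rho(x\varepsilon+\sqrt vZ)$ and all $\tau_r(x\varepsilon+\sqrt vZ)$ are real-analytic in $(x,v)$. So $s(u)$, $\tau_r(X_u)$ and $\mathcal M(u)=\mathcal A(u,s(u))$ are analytic on $(-1,1)$. By (11), $\tau_r(X_u)=0$ on this whole interval for every $r\in\mathcal N$.

The envelope theorem and the heat equation give, with $s=s(u)$,
$$
\mathcal M'(u)=s\,\mathbb E\,\varepsilon\psi(X_u)-s^2u\,\tau_2(X_u).
$$
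Apply the cumulant expansion (14) of the Appendix to the first term, after averaging over $Z$. Its first summand cancels the second term above. For every $K$, as $u\to0$,
$$
\mathcal M'(u)=s\sum_{r=2}^K\frac{\kappa_{r+1}\tau_{r+1}(X_u)}{r!}(su)^r+O(|u|^{K+1})=O(|u|^{K+1}).
$$
Being analytic, $\mathcal M$ is constant, and continuity gives $\mathcal M(0)=\mathcal M(1)$. However,
$$
\mathcal M(0)=\tfrac12\log(2\pi e)+\mathrm{KL}\big(\mathrm N(0,s(0)^2)\,\|\,f\big)\ge\tfrac12\log(2\pi e).
$$
The value $\mathcal M(1)$ is the entropy of $f$. It is strictly less than $\frac12\log(2\pi e)$, because $f$ is non-Gaussian with unit variance. This contradiction proves the theorem. ∎

### 4.2 Proof of Theorem 1

Take $X$ and $h$ from Theorem 3. Replace $\sqrt vZ$ by $\sqrt{v/m'}$ times a sum of $m'$ further copies of $\varepsilon$, and rescale the result so that $J=1$. Appendix A.2 shows that, as $m'\to\infty$, the scale factor tends to one and each $\tau_r$ tends to $\tau_r(X)$. The sum of the coefficients tends to infinity, while the largest one stays bounded.

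Fix a large $m'>h$. Perturb the coefficients slightly so that they are distinct, restore $J=1$ by rescaling, and arrange them in decreasing order. By the continuity in Lemma 1, we obtain a polynomial $V$ with $V_0>\dots>V_D>0$ and
$$
g_V(0)=0,\qquad\tau_2(V)V_0^2>1,\qquad\kappa_{h+1}\tau_{h+1}(V)\ne0,\qquad V(1)/V_0>\Lambda+1 .
$$
By the Eneström–Kakeya theorem, every zero of $V$ has modulus at least $\min_jV_j/V_{j+1}>1$. Lemma 1 gives (S1).

The function $F$ is convex and symmetric in the coefficients of a scalar filter. Therefore $(P_j-P_{j'})(V_j-V_{j'})\ge0$. Also $P_j(V)=0$ for $j>D$. So $P(V)$ is non-negative and non-increasing, and the same is true of $P(V)\star V$. The alternating sum
$$
g_V(-1)=\sum_{j\ge1}(-1)^j\big(P(V)\star V\big)_j
$$
is thus non-positive. Moreover, $P_0V_0\le\sum_jP_jV_j=1$, and $F''(V)[V,V]\ge0$ by convexity. Hence $V$ is a seed. It depends only on $f_1$ and $\Lambda$.

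Apply Theorem 2 with $\epsilon_0=1/\Lambda$ and $M=\lfloor(N-D-h)/2\rfloor$. For all $N$ above a threshold depending only on $D+h$, the number of false maxima is at least
$$
\binom{M(M-1)/2}{\lfloor N/2\rfloor}\ge\left(\frac{M(M-1)}N\right)^{\lfloor N/2\rfloor}\ge(N/5)^{\lfloor N/2\rfloor}.
$$
This proves parts 1 and 2.

By Appendix A.3, $L_T\to L$ almost surely, uniformly on compact subsets of $\Theta$. Each $\theta^*$ is the unique maximizer of $L$ on a small closed ball. The maximizers of $L_T$ on this ball converge to $\theta^*$ and are eventually interior. This proves part 3. ∎

## 5 Application to Laplace and Student Shocks

The empirical application in Funovits (2019) uses Laplace densities. They satisfy Assumption 1, so Theorem 1 applies to them despite the kink at zero. It also applies to logistic, asymmetric Laplace and hyperbolic densities. We make no claim about the particular three-variable system estimated in that paper.

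Lanne et al. (2017) use Student densities. These are not log-concave, but the simplest seed works for them and gives an explicit threshold.

**Corollary 2.** *Let the shocks be independent Student variables with unit variance, each with more than five degrees of freedom. If $np\ge9$, then for a non-empty open set of $\theta_0\in\Theta$ the limiting likelihood has a false maximum with negative definite Hessian.*

*Proof.* We show that $V=1$ is a seed of order $h=3$. All derivatives of $\rho_l$ of positive order are bounded, and fifth moments are finite. So the argument of Appendix A.1 gives (S1) without its smoothing step.

We have $P(V)=1$ and $g_V=0$, which gives (S2). The number $\tau_2(V)>1$ is the Fisher information for location, and $1+F''(V)[V,V]>0$ is the Fisher information for scale. This gives (S3).

For $\nu$ degrees of freedom,
$$
\mathbb E\,\rho(\sqrt vZ)=\tfrac{\nu+1}2\,\mathbb E\log\big(1+vZ^2/(\nu-2)\big)+\text{const}.
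$$
The second derivative in $v$ is negative, and by the heat equation it equals $\frac14\mathbb E\,\rho^{(4)}(\sqrt vZ)$. A Student variable is a normal scale mixture, so $\tau_4(V)<0$. Since $\kappa_4>0$, (S4) holds.

The proof of Theorem 2 now applies with $D=0$ and $M=\lfloor(N-3)/2\rfloor\ge3$. Raising one of the three summands at a time produces $3(M-1)$ distinct positive sums. Hence $|\mathcal F_+|\ge3(M-1)\ge M+2\ge\lfloor N/2\rfloor$, and there is at least one false maximum. ∎

## 6 Conclusion

Among log-concave densities with finite, polynomially growing logarithm, only the Gaussian gives a scalar ARMA likelihood that is free of false maxima at all orders. Any other density in this class produces superexponentially many false maxima, on an open set of SVARMA$(p,p)$ systems, once $np$ is large.

Consequently, the existence of a consistent root cannot in general be strengthened to the consistency of every local maximizer. Stability, invertibility, coprimeness and a negative definite limiting Hessian do not together certify a solution. Non-Gaussian SVARMA estimation needs a further safeguard, such as a consistent starting value or a global search. It remains open how small $np$ can be and how large the basins of the false maxima are.

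## Appendix

### A.1 Proof of Lemma 1

We use a standard cumulant expansion (see Barbour, 1986). If $|\phi^{(K+1)}(x)|\le A(1+|x|)^c$, then
$$
\mathbb E\,\varepsilon\phi(\varepsilon)=\sum_{r=1}^K\frac{\kappa_{r+1}}{r!}\mathbb E\,\phi^{(r)}(\varepsilon)+O(A). \tag{14}
$$
The identity is exact for polynomials of degree at most $K$. Subtracting the Taylor polynomial of $\phi$ at zero gives the error bound. For $c=0$, only $K+2$ moments are needed.

Let $x\in\mathbb R^m$ collect the coefficients of $w$ on the support of $w^\circ$. On a small ball they are bounded away from zero. Put
$$
G(x,y)=\mathbb E\,\rho_l(x_1\varepsilon_1+\dots+x_m\varepsilon_m+y),
$$
where the $\varepsilon_j$ are independent with density $f_l$.

First replace $\rho_l$ by a mollification. A derivative of $G$ of order $1\le r\le m+1$ is then the expectation of a monomial in the $\varepsilon_j$ times $\rho_l^{(r)}$. Integrate by parts once in each of $\varepsilon_1,\dots,\varepsilon_{r-1}$. The result is the expectation of $\rho_l'$ times a polynomial in the $\varepsilon_j$, $\psi_l(\varepsilon_j)$ and $1/x_j$. The sum $\sum_jx_j\varepsilon_j$ has a bounded density and all moments, so these expressions converge locally uniformly when the mollification is removed. Hence $G\in C^{m+1}$, and its derivatives grow at most polynomially in $y$.

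Now $F_l(w)=\mathbb E\,G(x,Y)$, where $Y$ is the remaining part of $w(z)\varepsilon_0$. The Marcinkiewicz–Zygmund inequality gives $\|u(z)\varepsilon_0\|_{L^r}\le C_r\|u\|$. Part 1 follows by differentiation under the expectation and Hölder's inequality.

If $u$ and $w$ have disjoint supports, then $u(z)\varepsilon_0$ is centered and independent of the shocks in the support of $w$. This gives the formulas in part 2. They show that $F_l''(w)-\tau_2(w)I$ has finite rank for finitely supported $w$. By continuity, it is compact for all $w$ in the ball.

For $j$ outside the support of $w^\circ$, part 3 follows from (14) with $\phi(e)=\mathbb E\,\partial_yG(x,Y^{(j)}+w_je)$, where $Y^{(j)}$ omits the $j$-th summand. For $j$ in that support, $|w_j|$ is bounded below and (3) is trivial. ∎

### A.2 Replacing the Gaussian Summand

Let $X_{m'}$ be the variable of Section 4.2 before rescaling. By the central limit theorem and uniform moment bounds, $\mathbb E\rho(sX_{m'}+y)\to\mathbb E\rho(sX+y)$ locally uniformly in $(s,y)$. By strict convexity, the minimizer $s_{m'}$ of $\mathbb E\rho(sX_{m'})-\log s$ tends to one.

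Fix $r$ and divide the $m'$ new shocks into $r$ blocks of nearly equal size. Let $c_{m'}=s_{m'}\sqrt{v/m'}$ be their common coefficient. For a block $b$, put
$$
S_b=\frac1{|b|\,c_{m'}}\sum_{j\in b}\psi(\varepsilon_j).
$$
These variables are independent and centered, with bounded variances. Integrating by parts once in each block, and averaging over the members of the block, gives
$$
\frac{d^r}{dy^r}\mathbb E\,\rho(s_{m'}X_{m'}+y)=\mathbb E\Big[\rho(s_{m'}X_{m'}+y)\prod_bS_b\Big].
$$
By Cauchy–Schwarz, the derivatives of each fixed order are locally bounded, uniformly for large $m'$. By Arzelà–Ascoli, they converge to those of $\mathbb E\rho(X+y)$. ∎

### A.3 Uniform Convergence of the Likelihood

On a compact subset of $\Theta$, the coefficients of $\Pi_\theta$ decay at a uniform geometric rate. The stationary likelihood contributions are continuous in $\theta$ and have an integrable supremum. The uniform ergodic theorem therefore applies to them. Moreover,
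$$
|\rho_l(x)-\rho_l(x')|\le C|x-x'|(1+|x|+|x'|)^c .
$$
So the expected supremum of the error caused by zero starting values decays geometrically in $t$. These errors are almost surely summable, and $L_T\to L$ uniformly. ∎
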